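\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\XX}{\mathbb X}
\newcommand{\YY}{\mathbb Y}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Part}{\mathcal P}
\newcommand{\Alg}{\mathcal A}
\newcommand{\Noise}{\mathcal N}
\newcommand{\fs}{f^{*}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\av}[1]{\big\langle #1\big\rangle}

\title{A No-Free-Lunch Theorem for Universal Learning\\ under Drifting Noise}
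\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Universal learning asks for a rule that, trained on an initial segment of a stochastic process, has vanishing long-run excess loss whatever the target function. For noise-free labels, Hanneke characterized the instance processes that allow this. He extended the characterization to noise that changes over time around a fixed optimal predictor, but only for losses such as the squared loss. The case of classification, and of general losses, has remained open.

We settle it for every continuous loss on a compact label space. The main tool comes from multitask learning, where a few clean sources can be hidden among many noisy ones that share their optimum. Our results are the following.
\begin{itemize}
\item Under drifting noise there is no universally consistent classifier, even with i.i.d.\ instances and a fixed Bayes classifier. Every rule that is consistent on i.i.d.\ data can be driven to excess error arbitrarily close to $1$ at infinitely many sample sizes. Any non-summable drift suffices.
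\item Losses fall into two classes. If every label distribution has a unique optimal prediction, the noise-free characterization holds. Otherwise, under noise that may depend on the past, a process is learnable exactly when finitely many of its points account for nearly all of its time. In each class, a single rule learns whenever learning is possible.
\end{itemize}
\end{abstract}

\section{Introduction}
\emph{Universal consistency} is the requirement that a learner approach the optimal risk with no assumption on the target function $\fs$. It is achievable for i.i.d.\ data \cite{Sto77,DGL96}, and Hanneke \cite{Han21} asked how far beyond i.i.d.\ data it extends. In his framework, a learner sees the labels of the first $n$ points of a process $X_1,X_2,\ldots$, makes predictions $\hat y_{n,t}$ on the rest, and is judged by
\begin{equation}\label{eq:L}
L_n\doteq\limsup_{T\to\infty}\frac1T\sum_{t=n+1}^{T}\Big(\ell(\hat y_{n,t},Y_t)-\ell(\fs(X_t),Y_t)\Big).
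\end{equation}
For noise-free labels he found a complete answer, which is the same for all the bounded losses he considers. One can guarantee $L_n\to0$ if and only if the instances satisfy a continuity condition, recalled below as (C). All stationary processes satisfy it.

Once the instances may be non-stationary, it is natural to let the noise change too. Annotators are replaced and sensors age, while the correct answer for a given instance stays the same. Hanneke studies this model in \cite[Section 9]{Han21}: the labels are conditionally independent, their law may depend on time, and $\fs$ is optimal at all times. He shows that (C) remains sufficient for a family of losses that includes the squared loss. For classification, his result needs the further assumption that the conditional law of the label never changes. This leaves open whether (C) suffices under drifting noise for the 0-1 loss, and more generally for which losses it does. To our knowledge the question was open even for i.i.d.\ instances on $[0,1]$.

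We answer it by viewing different periods of time as different \emph{tasks} that share an optimal predictor. In that setting, Hanneke and Kpotufe \cite{HK20} showed that a few noise-free sources become unrecognizable when they are placed at random among many noisy ones. They also showed that a ranking of the sources can be exploited by intersecting confidence sets. We develop both ideas and obtain the following.
\begin{itemize}
\item \emph{No universally consistent classifier exists.} Let the instances be i.i.d.\ from a known non-atomic law. Any rule that is consistent for i.i.d.\ labels has $\limsup_n L_n\ge1-\epsilon$ almost surely under some drifting noise (Theorem~\ref{thm:iid}). The margin may vanish arbitrarily slowly, and the drift may obey any non-summable bound. Both conditions are sharp (Theorem~\ref{thm:pool}).
\item \emph{Ties decide the question.} Condition (C) remains sufficient if and only if no label distribution has two optimal predictions (Corollary~\ref{cor:main}). If the loss has such a tie and the noise may depend on the past, the learnable processes are exactly those on which memorization works (Theorem~\ref{thm:main}).
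\item \emph{Any fixed accuracy is attainable.} For each $\epsilon>0$, a rank-based rule has $\limsup_nL_n\le\epsilon$ under all processes satisfying (C), with or without ties (Theorem~\ref{thm:approx}). In classification these rules cannot be combined into a consistent one.
\end{itemize}

\subsection*{Background and Related Work}
The closest work is \cite{Han21}. Earlier extensions of universal consistency assume some law of large numbers for the labeled data, e.g., \cite{SHS09}. Later work has mostly concerned the \emph{online} protocol, where labels keep arriving. Blanchard \cite{Bla22} settled the noise-free online case, and \cite{Han22,BJ23} allow arbitrary labels. In particular, Blanchard and Jaillet \cite{BJ23} show that for online classification, arbitrary labels do not shrink the class of learnable processes at all. Our results show that the situation is very different when training eventually stops. Memorization is known to be optimal for \emph{unbounded} losses \cite{BCH22}, where a single mistake can be arbitrarily costly. Here the loss is bounded, and the obstacle is the noise.

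The literature on distribution drift, e.g., \cite{Bar92,MU23,MCDD26}, studies how well a continually updated predictor tracks the current distribution within a restricted class. We instead have one unrestricted target, and ask that a trained predictor remain good.

The lower bound of \cite{HK20} concerns rates for a fixed VC class. It was recently extended to large samples per task \cite{HX26}, and related costs of adaptation appear in \cite{CM26}. We take from \cite{HK20} the device of randomizing where the clean data lie, so that the learner faces a mixture. In our use the randomization is over small cells of the instance space. A rare clean region then looks like a weak signal present everywhere. Our positive results build on their rank-based procedure, with time as the ranking.

Several other ingredients are borrowed. Defeating a rule by following one regime until it converges, and then switching, is an old technique (see \cite{Rya88}). In universal learning it is used in \cite[Theorem 6]{Han21}, and in \cite{BHJ23} for contextual bandits, where it is combined with random sets of fine cells. Those two results say that no single rule handles all learnable processes. Ours shows that a fixed and known i.i.d.\ process is not learnable at all. Our upper bounds also use Hanneke's approximation lemma, identification by enumeration \cite{Gol67}, and Lepski's method \cite{Lep90}.

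\paragraph{Paper Outline} Sections~\ref{sec:basic} and~\ref{sec:setting} contain the definitions, and Section~\ref{sec:overview} states and discusses the results. The two directions of the characterization are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}. Sections~\ref{sec:pool} and~\ref{sec:iid} treat classification with i.i.d.\ instances, and do not depend on the two sections before them.

\section{Basic Prediction Concepts}\label{sec:basic}
Instances lie in a separable metrizable space $\X$ with its Borel $\sigma$-algebra, and labels lie in a space $\Y$.

\begin{assumption}[Compact labels]\label{as:loss}
Throughout, $(\Y,d)$ is a compact metric space with at least two points and diameter at most $1$. The loss $\ell:\Y^2\to[0,1]$ is continuous, and $\ell(y,z)=0$ if and only if $y=z$.
\end{assumption}

By uniform continuity, for each $\alpha>0$ there is $K_\alpha<\infty$ such that
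\begin{equation}\label{eq:uc}
|\ell(y,z)-\ell(y',z)|\le\alpha+K_\alpha\, d(y,y')\qquad\text{for all }y,y',z.
\end{equation}

\begin{definition}
The {\bf risk} of $y$ under a distribution $P$ on $\Y$ is $R_P(y)\doteq\int\ell(y,z)P(dz)$. The loss {\bf has a tie} if some $R_P$ has two distinct minimizers. Otherwise it is {\bf tie-free}.
\end{definition}

\noindent{\bf Example 1. (Metrics and powers)} Every metric loss has a tie. Indeed, by the triangle inequality, both $a$ and $b$ are optimal for the uniform law on $\{a,b\}$. This covers the 0-1 loss and the absolute loss. On $[0,1]$, the loss $|y-z|^p$ is a metric for $0<p\le1$ and is strictly convex in $y$ for $p>1$. It is therefore tie-free exactly when $p>1$.

\medskip\noindent{\bf Example 2. (Label spaces that force ties)} If $\ell$ is tie-free, the map from $P$ to its minimizer has a closed graph, and so is weakly continuous. Applying it to $(1-s)\delta_y+s\delta_{y_0}$, $s\in[0,1]$, contracts $\Y$ to $y_0$. Hence \emph{every} loss on a finite set or on a sphere has a tie.

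\section{Drifting Noise Setting}\label{sec:setting}
The data are an instance process $\XX=(X_t)_{t\ge1}$ and a label process $\YY=(Y_t)_{t\ge1}$. For a bounded sequence we write
\[
\av{u_t}\doteq\limsup_{T\to\infty}\frac1T\sum_{t\le T}u_t .
\]
This functional is monotone and subadditive, and it ignores any finite set of terms.

\subsection{Labels and Learners}
\begin{definition}
Let $P_t$ be the conditional law of $Y_t$ given $\XX$ and $Y_{1:t-1}$. We say that $\YY$ has {\bf drifting noise} with target $\fs$ if $\fs:\X\to\Y$ is measurable and, for each $t$, almost surely $\fs(X_t)$ minimizes $R_{P_t}$. The noise is {\bf independent} if, in addition, $P_t$ is a function of $t$ and $X_t$ alone.
\end{definition}

Independent noise is the model of \cite[Section 9]{Han21}.

\begin{definition}
A {\bf self-adaptive rule} makes measurable predictions $\hat y_{n,t}=F_{n,t}(X_{1:t},Y_{1:n})$ for $t>n$. It is {\bf inductive} if $\hat y_{n,t}=\hat f_n(X_t)$ for a function $\hat f_n$ computed from $(X_{1:n},Y_{1:n})$. Rules may use a random seed independent of the data. A rule is {\bf consistent} for $(\XX,\YY)$ if $L_n\to0$ almost surely, and {\bf weakly consistent} if $\EE L_n\to0$. We call $\XX$ {\bf learnable} if some self-adaptive rule is consistent for $(\XX,\YY)$ whenever $\YY$ has drifting noise.
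\end{definition}

Define the excess risk at time $t$ by $e_t(y)\doteq R_{P_t}(y)-R_{P_t}(\fs(X_t))\in[0,1]$. The strong law for bounded martingale differences turns \eqref{eq:L} into
\begin{equation}\label{eq:Le}
L_n=\av{e_t(\hat y_{n,t})}\qquad\text{almost surely},
\end{equation}
which is the form we use. In particular, consistency implies weak consistency.

\subsection{Classes of Instance Processes}
Let $\tau(t)\doteq\min\{s:X_s=X_t\}$ be the time at which the point $X_t$ first appeared.

\begin{definition} We consider two conditions on $\XX$.
\begin{enumerate}
\item[(C)] \emph{Continuity} \cite[Condition 1]{Han21}: $\EE\av{\ind{X_t\in A_k}}\to0$ for all Borel sets $A_k\downarrow\emptyset$.
\item[(M)] \emph{Memorizability}: $\kappa\doteq\lim_{k\to\infty}\av{\ind{\tau(t)>k}}$ is almost surely $0$.
\end{enumerate}
\end{definition}

Condition (M) implies (C), since sets that decrease to $\emptyset$ eventually miss any given finite set. Every i.i.d.\ process satisfies (C), but it satisfies (M) only if its marginal is purely atomic. We use the following result.

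\begin{proposition}[{\cite[Theorem 7]{Han21}}]\label{prop:han}
Let the loss be a bounded separable metric on a space with at least two points. There is a self-adaptive rule consistent for $Y_t=\fs(X_t)$, for every measurable $\fs$, if and only if $\XX$ satisfies {\rm(C)}.
\end{proposition}

\subsection{Additional Notation}
{\bf Partitions.} Fix a countable base of $\X$, and let $\Part_r$ be the partition generated by its first $r$ sets. These partitions are nested, $\Part_r$ has at most $2^r$ cells, and any two points are eventually separated. Let $\Alg_r$ be the finite family of unions of cells of $\Part_r$. The algebra $\bigcup_r\Alg_r$ generates the Borel sets.

\medskip\noindent{\bf Random sets.} A \emph{$(q,\delta)$-random set} is a union of cells of $\Part_q$, each included independently with probability $\delta$. Such sets are drawn independently of each other and of all other randomness. For sets $N_1,N_2,\ldots$ we write $N_{<j}\doteq\bigcup_{l<j}N_l$, $N_{\ge j}\doteq\bigcup_{l\ge j}N_l$ and $N\doteq N_{\ge1}$.

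\medskip\noindent{\bf Classification.} When $\Y=\{\pm1\}$ with the 0-1 loss, independent noise is described by $\eta_t(x)\doteq\EE[Y_t\mid X_t=x]$, and $e_t(y)=|\eta_t(X_t)|\,\ind{y\ne\fs(X_t)}$. Given sequences $1>\gamma_1\ge\gamma_2\ge\cdots\ge0$ and $\Delta_t\ge0$, let $\Noise(\gamma,\Delta)$ be the class of independent noise processes, with any target, such that
\[
\fs(x)\,\eta_t(x)\ge\gamma_t\quad\text{and}\quad|\eta_{t+1}(x)-\eta_t(x)|\le\Delta_t\qquad\text{for all }t,x.
\]

\section{Results Overview}\label{sec:overview}
We first characterize the learnable processes. We then describe what can still be guaranteed when the loss has a tie, and how badly consistency fails in classification.

\subsection{Learnable Processes}
\begin{theorem}[Dichotomy of losses]\label{thm:main}
The following hold for every process $\XX$.
\begin{enumerate}
\item[(a)] If $\ell$ is tie-free, $\XX$ is learnable if and only if it satisfies {\rm(C)}. One self-adaptive rule works for all such $\XX$, and each of them also admits an inductive rule.
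\item[(b)] If $\ell$ has a tie, $\XX$ is learnable if and only if it satisfies {\rm(M)}. One inductive rule works for all such $\XX$.
\item[(c)] If $\ell$ has a tie and the $X_t$ are almost surely distinct, then every rule is inconsistent for some independent noise.
\end{enumerate}
\end{theorem}

The necessity of (C) uses only noise-free labels. Moreover, an uncountable Polish space carries a non-atomic law, whose i.i.d.\ process satisfies (C) and has distinct values. Parts (a) and (c) therefore answer the question in its original form.

\begin{corollary}[Independent noise]\label{cor:main}
Let $\X$ be an uncountable Polish space. Condition {\rm(C)} characterizes universal inductive or self-adaptive learning under independent noise if and only if $\ell$ is tie-free.
\end{corollary}

Thus a fixed conditional mean can be learned under drifting noise, whereas a fixed conditional median or a fixed Bayes classifier cannot, each being judged by its own loss.

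\begin{remark}[Scope]
The lower bound in (b) needs little dependence: the law of $Y_t$ is a function of $(t,X_t,\tau(t))$. Some dependence is necessary, as Appendix~\ref{app:sep} gives a process that violates (M) but can be learned under independent noise. We do not characterize all such processes. Compactness of $\Y$ is needed only for our upper bounds and is not used in Theorem~\ref{thm:lower}.
\end{remark}

\subsection{Some Regimes of (Approximate) Consistency}
{\bf $\bullet$ Fixed accuracy.} Fix a dense sequence $y_1,y_2,\ldots$ in $\Y$. Let $\F=\{g_1,g_2,\ldots\}$ enumerate the functions that take values in this sequence and are constant on the cells of some $\Part_r$. Let $\hat R_m(g)\doteq\frac1m\sum_{t\le m}\ell(g(X_t),Y_t)$.

\begin{quote}
\emph{Rank-based rule with tolerance $\epsilon$:} for each $m\le n$, define
\[
\Hs_m\doteq\Big\{g\in\F:\ \hat R_m(g)\le\min_{i\le m}\hat R_m(g_i)+\epsilon\Big\}.
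\]
Find the least $j\le n+1$ such that $\{g_1,\ldots,g_j\}\cap\bigcap_{m=j}^n\Hs_m$ is non-empty, and return its first element.
\end{quote}

\begin{theorem}[Approximate consistency]\label{thm:approx}
Let $\epsilon>0$, let $\XX$ satisfy {\rm(C)}, and let $\YY$ have drifting noise. Almost surely, the output of the above rule is eventually a fixed $g\in\F$ with $\av{e_t(g(X_t))}\le\epsilon$. In particular $\limsup_nL_n\le\epsilon$.
\end{theorem}

\begin{remark}[The ranking is needed]
An inductive rule that ignores the order of its sample has no such guarantee, even for classification on a single point. Let stretches of labels equal to $\sigma\in\{\pm1\}$ alternate with stretches of fair coin flips, each far longer than everything before it. After $k$ clean labels and $n-k\gg k^2$ flips, the laws of the number of $+1$ labels under the two values of $\sigma$ are close in total variation. So $\limsup_n\EE L_n\ge1/2$ for one value of $\sigma$.
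\end{remark}

\noindent{\bf $\bullet$ Bounded noise or summable drift.} Let the \emph{pooled histogram} take a majority vote of all $n$ examples within each cell of $\Part_r$, where $r=\lfloor\frac12\log_2n\rfloor$.

\begin{theorem}[Pooling]\label{thm:pool}
Let $\XX$ be i.i.d. If $\lim_t\gamma_t>0$ or $\sum_t\Delta_t<\infty$, the pooled histogram is consistent throughout $\Noise(\gamma,\Delta)$.
\end{theorem}

The proof is routine. We include it because the next result shows that, for non-atomic marginals, these are the only such classes on which any rule is consistent.

\subsection{Impossibility of Consistency in Classification}
Say that a rule is \emph{consistent on coins} if, for each $\theta\in(0,1)$, it is weakly consistent when the labels are i.i.d.\ with mean $-\theta$ and independent of $\XX$. Every rule that is universally consistent in the classical sense has this property.

\begin{theorem}[No free lunch]\label{thm:iid}
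Let $\XX$ be i.i.d.\ with a non-atomic marginal $\mu$. Suppose that $\gamma_t\to0$ and $\sum_t\Delta_t=\infty$, and pick any $\epsilon\in(0,1)$.

$\bullet$ For every self-adaptive rule that is consistent on coins, there are a label process in $\Noise(\gamma,\Delta)$ and deterministic sample sizes $n_1<n_2<\cdots$ such that
\[
\liminf_{j\to\infty}L_{n_j}\ge1-\epsilon\qquad\text{almost surely}.
\]

$\bullet$ No self-adaptive rule is weakly consistent throughout $\Noise(\gamma,\Delta)$.
\end{theorem}

For instance, the margin may be of order $1/\log\log t$ everywhere, and the drift of order $1/(t\log t)$. The proof is unchanged if the rule knows $\mu$ and sees the whole of $\XX$.

The idea is as follows. Let $\fs=+1$ except on a sparse union of tiny cells. For a while, let the labels be clean on these cells and very noisy elsewhere. Until two sample points share a cell, the labels are distributed exactly as a coin with a slight negative bias. A rule that is consistent on coins must come to predict $-1$ nearly everywhere, and it pays for this when the noise recedes. Since the bias can be arbitrarily slight, this can be repeated forever with sets of small total measure.

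\section{Lower Bound Analysis}\label{sec:lower}
The necessity of (C) is immediate. For noise-free labels, $L_n=\av{\ell(\hat y_{n,t},\fs(X_t))}$. By compactness, $\ell(y,z)$ is bounded away from $0$ on $\{d(y,z)\ge\alpha\}$, for each $\alpha>0$. So consistency for $\ell$ implies consistency for the metric $d$, and Proposition~\ref{prop:han} applies.

For the rest of the section, let $a\ne b$ both minimize $R_\Pi$ for a distribution $\Pi$, and let
\[
\lambda\doteq\inf_y\big(\ell(y,a)+\ell(y,b)\big)>0 .
\]
Beyond this, we only use that $\ell$ is measurable, takes values in $[0,1]$ and vanishes on the diagonal.

Let $W_1,W_2,\ldots$ be i.i.d.\ from $\Pi$, independent of everything else. A \emph{revealing process} is given by a measurable $f:\X\to\{a,b\}$ and a measurable condition on $(t,X_t,\tau(t))$. If the condition holds, time $t$ is \emph{revealed} and $Y_t=f(X_t)$. Otherwise $Y_t=W_t$. Such a process has drifting noise with target $f$, and $e_t(y)=\ell(y,f(X_t))$ at revealed times.

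\begin{theorem}\label{thm:lower}
If $\PP(\kappa>0)>0$, no self-adaptive rule is consistent for all revealing processes.
\end{theorem}

This gives the necessity in Theorem~\ref{thm:main}(b). It also gives part (c): for distinct instances $\tau(t)=t$, so $\kappa=1$ and revealing processes have independent noise.

\paragraph{Proof Strategy.} During \emph{masked} stretches of time, we reveal the label $b$ on a sparse random set, imitating a decoy process whose target is mostly $b$. During \emph{clean} stretches, we reveal the label $a$ nearly everywhere. The difficulty is that a label $a$ seen earlier may be impossible under the target $b$. The decoy must therefore have target $a$ near the old points. As these points are random, we try every possible neighborhood in turn. We first check that the process spends enough time outside such neighborhoods.

For a set $A$, define $D(A)\doteq\lim_n\av{\ind{\tau(t)>n,\ X_t\notin A}}$. Let $O^{k_0}_{k,r}$ be the union of the cells of $\Part_r$ that meet $\{X_s:s\le k,\ \tau(s)>k_0\}$. Then $D(O^{k_0}_{k,r})$ is non-decreasing in $r$ and in $k_0$.

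\begin{lemma}\label{lem:escape}
If $\PP(\kappa>0)>0$, there are constants $k_0\ge1$ and $c,p\in(0,1]$ such that, with probability at least $p$, we have $\sup_rD(O^{k_0}_{k,r})>c$ for all $k$.
\end{lemma}
\begin{proof}
Fix a path with $\kappa>0$. We claim that some $k_0$ satisfies $\sup_rD(O^{k_0}_{k,r})>\kappa/3$ for all $k$. If not, this fails for $k_0=0$ at some $k=k'$, and for $k_0=k'$ at some $k=k''$. The two finite sets of points involved are disjoint, so $O^0_{k',r}$ and $O^{k'}_{k'',r}$ are disjoint for large $r$. Every $X_t$ then lies outside one of them, which gives
\[
\kappa\le D(O^0_{k',r})+D(O^{k'}_{k'',r})\le2\kappa/3,
\]
a contradiction. The lemma follows by taking a countable union over $k_0\ge1$ and rational $c$.
\end{proof}

Suppose now that a rule $F$ is consistent for all revealing processes. Set $\xi\doteq cp/8$.

\paragraph{Construction.} We divide the times after $k_0$ into rounds $(k_i,k_{i+1}]$, $i\ge0$. All endpoints and parameters are deterministic. Given $k_i$, round $i$ is built in three steps.
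\begin{enumerate}
\item By Lemma~\ref{lem:escape}, choose $r_i$ such that the event $G_i\doteq\{D(O_i)>c\}$ has probability at least $p/2$, where $O_i\doteq O^{k_0}_{k_i,r_i}$.
\item For each $A\in\Alg_{r_i}$ in turn, add one \emph{masked stretch}. Masked stretches are numbered $j=1,2,\ldots$ across all rounds. Stretch $j$ occupies $(m_j,n_j]$, and its set is denoted $A_j$. Put $\delta_j\doteq\xi2^{-j}/m_j$. Let $\Xi_j$ be a $(q_j,\delta_j)$-random set, and let $N_j\doteq\Xi_j\setminus A_j$. The numbers $n_j,q_j$ are given by Lemma~\ref{lem:decoy} below. Let $u_i$ be the end of the last masked stretch of the round.
\item Add a \emph{clean stretch} $(u_i,k_{i+1}]$. Choose $k_{i+1}$ so large that the following holds with probability at least $1-2^{-i}$: for each $h\le i$ such that $G_h$ occurs, some $T\in(u_i,k_{i+1}]$ satisfies
\begin{equation}\label{eq:T}
\#\{t\le T:\ \tau(t)>u_i,\ X_t\notin O_h\}>cT .
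\end{equation}
This is possible because on $G_h$ there are infinitely many such $T$. Let $T_{h,i}$ be the least one. It is a function of $\XX$.
\end{enumerate}

We use the following label processes. All share the same $W_t$, and none reveals a time $t\le k_0$.
\begin{itemize}
\item {\bf True process $Y$.} The target is $b$ on $N$ and $a$ elsewhere. A time $t$ in masked stretch $j$ is revealed if $X_t\in N_j$. A time $t$ in a clean stretch is revealed if $\tau(t)>k_0$ and $X_t\notin N$.
\item {\bf Decoy $Y^j$.} Draw fresh i.i.d.\ Bernoulli$(\delta_j)$ variables $V_1,V_2,\ldots$ The target is $a$ on $A_j\setminus N_{<j}$ and $b$ elsewhere. A time $t$ in masked stretch $l<j$ is revealed if $X_t\in N_l$. A time $t\le m_j$ in a clean stretch is revealed if $\tau(t)>k_0$ and $X_t\in A_j\setminus N_{<j}$. A time $t>m_j$ is revealed if $X_t\notin A_j$ and $V_{\tau(t)}=1$.
\item {\bf Imitation $\tilde Y^j$.} This consists of the first $n_j$ labels of the decoy, with $V_{\tau(t)}$ replaced by $\ind{X_t\in\Xi_j}$.
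\end{itemize}
Decoy $j$ involves only $A_j$ and the construction up to time $m_j$, so it may be used to choose $n_j$ and $q_j$. For $y\in\Y^n$, define
\[
\Phi_{j,n}(y)\doteq\av{\ell\big(F_{n,t}(X_{1:t},y),b\big)\,\ind{\tau(t)>n,\ X_t\notin A_j}} .
\]

\begin{lemma}[The rule follows the decoy]\label{lem:decoy}
One can choose $n_j>m_j$ and $q_j$ so that $\EE\,\Phi_{j,n_j}(\tilde Y^j)\le2^{1-j}$.
\end{lemma}
\begin{proof}
For each realization of $V$ and $\Xi_1,\ldots,\Xi_{j-1}$, the decoy is a revealing process. By bounded convergence, its excess loss $L^j_n$ satisfies $\EE L_n^j\to0$, where the expectation is over all randomness. By \eqref{eq:Le},
\[
L_n^j\ge\av{V_{\tau(t)}\;\ell\big(F_{n,t}(X_{1:t},Y^j_{1:n}),b\big)\,\ind{\tau(t)>n,\ X_t\notin A_j}} .
\]
Condition on everything except $(V_s)_{s>n}$. This fixes $Y^j_{1:n}$, and each $V_{\tau(t)}$ in a non-zero term has conditional mean $\delta_j$. The reverse Fatou lemma gives $\EE L^j_n\ge\delta_j\,\EE\,\Phi_{j,n}(Y^j_{1:n})$. We can therefore pick $n_j>m_j$ with $\EE\,\Phi_{j,n_j}(Y^j_{1:n_j})\le2^{-j}$.

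Next pick $q_j$ so that, with probability at least $1-2^{-j}$, distinct points among $X_{1:n_j}$ lie in distinct cells of $\Part_{q_j}$. Condition on $\XX$, $W$, the seed and $\Xi_1,\ldots,\Xi_{j-1}$. On the event just described, the vectors $(V_{\tau(t)})_{t\le n_j}$ and $(\ind{X_t\in\Xi_j})_{t\le n_j}$ have the same law, since each assigns one independent Bernoulli$(\delta_j)$ bit to each distinct point. So $Y^j_{1:n_j}$ and $\tilde Y^j$ have the same conditional law there. Off the event, we use $\Phi_{j,n_j}\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Omega_0$ be the event that $X_t\notin\Xi_j$ for all $j$ and all $t\le m_j$. Then $\PP(\Omega_0)\ge1-\sum_jm_j\delta_j=1-\xi$. Let $J_h$ be the masked stretch of round $h$ whose set is $O_h$. Write $\nu_h\doteq n_{J_h}$ and $\phi_h\doteq\Phi_{J_h,\nu_h}(\tilde Y^{J_h})$. Since $J_h>h$, Lemma~\ref{lem:decoy} gives $\EE\phi_h\le\sum_{j>h}2^{1-j}\to0$.

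We first show that, on $\Omega_0$, we have $Y_{1:n_j}=\tilde Y^j$ for $j=J_h$. In a masked stretch $l\le j$, both sequences show $b$ if $X_t\in N_l$ and $W_t$ otherwise. Now let $t\le m_j$ lie in a clean stretch, so that $t\le k_h$. If $\tau(t)\le k_0$, both show $W_t$. If $\tau(t)>k_0$, then $X_t\in O_h=A_j$, and $X_t\notin N_{\ge j}$ by the definition of $\Omega_0$. Both then show $a$ if $X_t\notin N_{<j}$ and $W_t$ otherwise.

We next bound the excess loss $L_{\nu_h}$ of the true process. By the Borel--Cantelli lemma, almost surely on $G_h$, the time $T_{h,i}$ lies in the clean stretch of round $i$ for all large $i$. On $G_h$, define
\[
\rho_h\doteq\liminf_{i\to\infty}\frac{\#\{t\le T_{h,i}:X_t\in N\}}{T_{h,i}} .
\]
We have $\PP(X_t\in N\mid\XX)\le\sum_j\delta_j\le\xi$, and the $T_{h,i}$ depend only on $\XX$. By Fatou's lemma, $\EE[\rho_h\mathbf 1_{G_h}]\le\xi$.

For large $i$, consider a time $t$ counted in \eqref{eq:T} at $T=T_{h,i}$, and suppose $X_t\notin N$. It satisfies $t\ge\tau(t)>u_i\ge\nu_h>k_0$. So it lies in a clean stretch and reveals the label $a$. Its excess risk is
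\[
\ell(\hat y_{\nu_h,t},a)\ge\lambda-\ell(\hat y_{\nu_h,t},b).
\]
On $\Omega_0$, the subtracted term is one of those averaged in $\phi_h$. All other times have non-negative excess risk. Averaging up to $T_{h,i}$, along a subsequence that attains $\rho_h$, gives
\[
L_{\nu_h}\ge\lambda(c-\rho_h)-\phi_h\qquad\text{almost surely on }\Omega_0\cap G_h .
\]
Hence
\[
\EE L_{\nu_h}\ge\lambda\big(c(p/2-\xi)-\xi\big)-\EE\phi_h\ge\lambda cp/4-\EE\phi_h .
\]
As $\nu_h>k_h\to\infty$, the reverse Fatou lemma gives $\EE\limsup_nL_n\ge\lambda cp/4>0$. However, for each realization of the sets $\Xi_j$, the true process is a revealing process. Consistency and Fubini's theorem then give $\EE\limsup_nL_n=0$, a contradiction.
\end{proof}

\section{Upper Bound Analysis}\label{sec:upper}
Throughout this section, $\YY$ has drifting noise with target $\fs$. Martingales are taken with respect to the filtration $\sigma(\XX,Y_{1:t})$.

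\subsection{Fixed Accuracy}
The following lemma is due to \cite{Han21}. We include a short proof for compact $\Y$.

\begin{lemma}\label{lem:dense}
Under {\rm(C)}, almost surely $\inf_{g\in\F}\av{d(g(X_t),\fs(X_t))}=0$.
\end{lemma}
\begin{proof}
The set function $\pi(A)\doteq\EE\av{\ind{X_t\in A}}$ is monotone and subadditive. The Borel sets $A$ with $\inf\{\pi(A\triangle B):B\in\bigcup_r\Alg_r\}=0$ therefore form an algebra containing $\bigcup_r\Alg_r$. By (C), it is closed under increasing unions, so it contains all Borel sets. Given $\alpha>0$, take a measurable function uniformly within $\alpha$ of $\fs$ that uses finitely many of the values $y_i$. Approximating its level sets yields $g\in\F$ that agrees with it outside a set $A$ with $\pi(A)\le\alpha$. Then $\EE\av{d(g(X_t),\fs(X_t))}\le2\alpha$. So the infimum has expectation $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
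Let $\E_m(g)\doteq\frac1m\sum_{t\le m}e_t(g(X_t))$. By Azuma's inequality, a union bound and the Borel--Cantelli lemma, almost surely
\[
\max_{i\le m}\big|\hat R_m(g_i)-\hat R_m(\fs)-\E_m(g_i)\big|\to0 .
\]
Lemma~\ref{lem:dense} and \eqref{eq:uc} give $\inf_{g\in\F}\limsup_m\E_m(g)=0$. Since $\E_m\ge0$, it follows that $\min_{i\le m}\E_m(g_i)\to0$. Thus, for every $g\in\F$,
\begin{equation}\label{eq:track}
\hat R_m(g)-\min_{i\le m}\hat R_m(g_i)-\E_m(g)\to0 .
\end{equation}
Some $g\in\F$ has $\limsup_m\E_m(g)<\epsilon$, and by \eqref{eq:track} it lies in $\Hs_m$ for all large $m$. So the index $j$ chosen by the rule is bounded. It is also non-decreasing in $n$, hence eventually constant. From then on, the rule selects from a decreasing sequence of non-empty finite sets, so its output stabilizes at some $g$. This $g$ lies in $\Hs_m$ for all large $m$, and \eqref{eq:track} gives $\limsup_m\E_m(g)\le\epsilon$.
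\end{proof}

\subsection{Tie-Free Losses}
Without ties, predictors with small excess loss are close to each other, and closeness can be checked without labels.

\begin{lemma}\label{lem:mod}
If $\ell$ is tie-free, then for each $\alpha>0$ there is a constant $c_\alpha>0$, depending only on the loss, such that $d(y,\fs(X_t))\le\alpha+e_t(y)/c_\alpha$ for all $t$ and $y$.
\end{lemma}
\begin{proof}
Give the distributions on $\Y$ the weak topology. Then $R_P(y)$ is jointly continuous, and the triples $(P,y,y')$ such that $y'$ minimizes $R_P$ and $d(y,y')\ge\alpha$ form a compact set. On this set $R_P(y)-R_P(y')$ is positive, so it is at least some $c_\alpha>0$. Now use $d\le1$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}(a)]
For $k\ge1$, let $\hat g^k_n$ be the output of the rank-based rule with tolerance $\alpha c_\alpha$, where $\alpha=2^{-k-1}$. By Theorem~\ref{thm:approx} and Lemma~\ref{lem:mod}, almost surely each $\hat g_n^k$ stabilizes at some $g^k$ with
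\begin{equation}\label{eq:gk}
\av{d(g^k(X_t),\fs(X_t))}\le2^{-k}.
\end{equation}
By \eqref{eq:uc}, it suffices to construct predictions with $\av{d(\hat y_{n,t},\fs(X_t))}\to0$ as $n\to\infty$.

\emph{Self-adaptive rule.} Let $d^i_t\doteq d(\hat g^i_n(X_t),\hat g^{i+1}_n(X_t))$. Let $\hat k_t$ be the largest $k\le n$ such that $\sum_{s\le t}d^i_s\le2^{1-i}t$ for all $1\le i<k$. Predict $\hat y_{n,t}\doteq\hat g_n^{\hat k_t}(X_t)$. By considering the last $t\le T$ with $\hat k_t>i$, we see that
\[
\sum_{t\le T}d^i_t\,\ind{\hat k_t>i}\le2^{1-i}T\qquad\text{for all }i,T .
\]
Fix $k$, and take $n\ge k$ so large that $\hat g_n^i=g^i$ for all $i\le k$. For $i<k$, \eqref{eq:gk} gives $\av{d^i_t}\le\frac32\cdot2^{-i}$. So $\hat k_t\ge k$ for all large $t$. By the triangle inequality,
\[
\av{d(\hat y_{n,t},\fs(X_t))}\le2^{-k}+\sum_{i=k}^{n-1}\av{d^i_t\,\ind{\hat k_t>i}}\le5\cdot2^{-k}.
\]
Since $k$ is arbitrary, the rule is consistent. It does not depend on the law of $\XX$.

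\emph{Inductive rule.} For $g,g'\in\F$, let $\Lambda(g,g')\doteq\av{d(g(X_t),g'(X_t))}$ and $\Lambda_n(g,g')\doteq\EE[\Lambda(g,g')\mid X_{1:n}]$. By martingale convergence, $\Lambda_n\to\Lambda$ almost surely for each pair. So if the deterministic sequence $i_n\to\infty$ grows slowly enough, the convergence is almost surely uniform over pairs from $\F_n\doteq\{g_1,\ldots,g_{i_n}\}$. Let $\hat k$ be the largest $k\le n$ such that, for all $i\le k$, we have $\hat g_n^i\in\F_n$ and $\Lambda_n(\hat g^i_n,\hat g^k_n)\le3\cdot2^{-i}$. Take $\hat k=1$ if there is none, and return $\hat g_n^{\hat k}$. For fixed $k$, \eqref{eq:gk} shows that eventually $k$ meets these requirements. Then $\hat k\ge k$ and $\Lambda(g^k,\hat g^{\hat k}_n)\le3\cdot2^{-k}+o(1)$. The average distance to $\fs$ is therefore at most $4\cdot2^{-k}+o(1)$.
\end{proof}

\subsection{Memorizable Processes}
We now intersect confidence sets separately at each point, with a tolerance that tends to $0$. Let
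\[
\alpha_m\doteq m^{-1/3}+2\sup_y\min_{i\le m}\sup_z|\ell(y,z)-\ell(y_i,z)| ,
\]
so that $\alpha_m\to0$ by compactness. Define
\[
\hat R_m(x,y)\doteq\frac1m\sum_{t\le m}\ind{X_t=x}\,\ell(y,Y_t),\qquad
\Hs_m(x)\doteq\Big\{y:\hat R_m(x,y)\le\min_{y'}\hat R_m(x,y')+\alpha_m\Big\}.
\]
Let $\hat f_n(x)$ be a point of $\bigcap_{m=j}^n\Hs_m(x)$, for the least $j\le n$ that makes this set non-empty. These sets are compact and are defined by functions continuous in $y$, so the point can be selected measurably. The next result completes the proof of Theorem~\ref{thm:main}.

\begin{proposition}
For every $\XX$, this inductive rule satisfies $\limsup_nL_n\le\kappa$ almost surely.
\end{proposition}
\begin{proof}
Fix $s$, let $x=X_s$, and let $\E_m(x,y)\doteq\frac1m\sum_{t\le m}\ind{X_t=x}\,e_t(y)$. Apply Azuma's inequality with deviation $m^{-1/3}$ at each of $y_1,\ldots,y_m$. By the Borel--Cantelli lemma and the definition of $\alpha_m$, almost surely, for all large $m$,
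\[
\sup_y\big|\hat R_m(x,y)-\hat R_m(x,\fs(x))-\E_m(x,y)\big|\le\alpha_m .
\]
For these $m$ we have $\fs(x)\in\Hs_m(x)$, because $\E_m\ge0$. Also, every $y\in\Hs_m(x)$ has $\E_m(x,y)\le2\alpha_m$.

The first fact shows that the index chosen at $x$ is bounded by some $j_0$. Every limit point of $\hat f_n(x)$ then lies in all the closed sets $\Hs_m(x)$, $m\ge j_0$. By the second fact, the function $\psi_s(y)\doteq\limsup_m\E_m(x,y)$ vanishes at these limit points. It is continuous by \eqref{eq:uc}, and $\Y$ is compact, so $\psi_s(\hat f_n(X_s))\to0$. Finally, for every $k$,
\[
L_n\le\sum_{s\le k}\psi_s(\hat f_n(X_s))+\av{\ind{\tau(t)>k}} .
\]
Let $n\to\infty$ and then $k\to\infty$.
\end{proof}

\section{Pooling Under Bounded Noise or Summable Drift}\label{sec:pool}
\begin{proof}[Proof of Theorem~\ref{thm:pool}]
Let $\mu$ be the marginal, and let $\bar\eta_n\doteq\frac1n\sum_{t\le n}\eta_t$. All $\eta_t$ have the sign of $\fs$, so
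\[
\EE\big[\hat R_n(g)-\hat R_n(\fs)\big]=\int|\bar\eta_n|\,\ind{g\ne\fs}\,d\mu .
\]
The histogram $\hat f_n$ minimizes $\hat R_n$ over at most $2^{\sqrt n}$ classifiers, and these approximate $\fs$ in $\mu$-measure as $n\to\infty$. The examples are independent. Hoeffding's inequality and the Borel--Cantelli lemma therefore give $\int|\bar\eta_n|\,\ind{\hat f_n\ne\fs}\,d\mu\to0$ almost surely.

If $\lim_t\gamma_t>0$, it follows that $L_n\le\mu(\hat f_n\ne\fs)\to0$. If $\sum_t\Delta_t<\infty$, then $\eta_t$ and $\bar\eta_t$ converge uniformly to a common limit $\eta_\infty$, and $L_n=\int|\eta_\infty|\,\ind{\hat f_n\ne\fs}\,d\mu\to0$.
\end{proof}

\section{Impossibility of Consistency over Noise Classes $\Noise(\gamma,\Delta)$}\label{sec:iid}
We prove Theorem~\ref{thm:iid}. The decoys are now biased coins. Every finite label sequence is possible under a coin, which removes the need for the neighborhoods of Section~\ref{sec:lower} and leads to the stronger conclusion.

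Fix a rule $F$ that is consistent on coins. For $y\in\{\pm1\}^n$, let $\Phi_n(y)\doteq\av{\ind{F_{n,t}(X_{1:t},y)=+1}}$. Let $Z^\theta$ be an i.i.d.\ sequence of signs with mean $-\theta$, independent of everything else. With these labels, $L_n=\theta\,\Phi_n(Z^\theta_{1:n})$, so $\EE\,\Phi_n(Z^\theta_{1:n})\to0$. Each value of $Z^\theta_{1:m}$ has positive probability. Hence, for every fixed $m$,
\begin{equation}\label{eq:forget}
\sum_{y\in\{\pm1\}^m}\EE\,\Phi_n\big(y,Z^\theta_{m+1:n}\big)\to0\qquad\text{as }n\to\infty .
\end{equation}

\paragraph{Construction.} For $j\ge1$, define
\[
p_j\doteq\epsilon2^{-j},\qquad\theta_j\doteq\frac{p_j}{2-p_j},\qquad\delta_j\doteq1-\frac{1-p_j}{1-p_{j+1}} .
\]
Let $N_j$ be a $(q_j,\delta_j)$-random set, with $q_j$ chosen below. Since $\prod_{l\ge j}(1-\delta_l)=1-p_j$, each point lies in $N_{\ge j}$ with probability $p_j$.
\begin{itemize}
\item {\bf Target.} Let $\fs=-1$ on $N$ and $\fs=+1$ elsewhere.
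\item {\bf Masked profile.} Let $\eta^{(j)}=-1$ on $N_{\ge j}\setminus N_{<j}$, and $\eta^{(j)}=\theta_j\fs$ elsewhere.
\item {\bf Schedule.} Round $j$ occupies $(s_j,s_{j+1}]$, with $s_1=0$. In this round $\eta_t\doteq(1-w_t)\fs+w_t\eta^{(j)}$, where the weights $w_t\in[0,1]$ are deterministic and $|w_{t+1}-w_t|\le\Delta_t$. The weight is $0$ up to a time $T_j>js_j$ with $\gamma_{T_j}\le\theta_j$. It then rises, and reaches $1$ at a time $m_j$. It stays at $1$ up to a time $n_j>m_j$, and then falls, reaching $0$ at time $s_{j+1}$.
\end{itemize}
Each rise and fall takes finite time, since $\sum_t\Delta_t=\infty$. We choose $n_j$ so that the sum in \eqref{eq:forget} is at most $2^{-j}$ for $(\theta,m,n)=(\theta_j,m_j,n_j)$. We then choose $q_j\ge q_{j-1}$ so that, with probability at least $1-2^{-j}$, the points $X_1,\ldots,X_{n_j}$ lie in distinct cells of $\Part_{q_j}$. This is possible because $\mu$ is non-atomic. Call this event $S_j$.

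For every realization of the sets $N_j$, the resulting independent noise lies in $\Noise(\gamma,\Delta)$. Indeed, $\theta_j\le\fs\eta^{(j)}\le1$. This gives $|\eta^{(j)}-\fs|\le1$, and hence the drift bound. It also shows that in round $j$ the margin is $1$ up to time $T_j$, and at least $\theta_j\ge\gamma_t$ afterwards.

\begin{lemma}[Masked labels are coin flips]\label{lem:coin}
Condition on $\XX$, the seed and $N_1,\ldots,N_{j-1}$. On the event $S_j$, the labels $Y_{m_j+1:n_j}$ are i.i.d.\ with mean $-\theta_j$.
\end{lemma}
\begin{proof}
For all $l\ge j$, the points $X_{1:n_j}$ lie in distinct cells of $\Part_{q_l}$. So the events $\{X_t\in N_{\ge j}\}$, $t\le n_j$, are independent, each with probability $p_j$. The labels in question are therefore independent. If $X_t\in N_{<j}$, the mean of $Y_t$ is $-\theta_j$ by definition. Otherwise it is $-p_j+(1-p_j)\theta_j$, which also equals $-\theta_j$.
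\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Whatever the first $m_j$ labels are, we have
\[
\Phi_{n_j}(Y_{1:n_j})\le\mathbf 1_{S_j^c}+\mathbf 1_{S_j}\sum_{y\in\{\pm1\}^{m_j}}\Phi_{n_j}\big(y,Y_{m_j+1:n_j}\big).
\]
By Lemma~\ref{lem:coin} and the choice of $n_j$ and $q_j$, the right side has expectation at most $2^{1-j}$. So $\Phi_{n_j}(Y_{1:n_j})\to0$ almost surely. Also $\EE\mu(N)=\epsilon/2$, so $\mu(N)\le\epsilon$ with probability at least $1/2$. By Fubini's theorem, we can fix a realization of the sets $N_j$ for which $\mu(N)\le\epsilon$ and the convergence holds almost surely.

The labels are noise-free on the intervals $(s_i,T_i]$, and $s_i/T_i\to0$. By \eqref{eq:Le} and the strong law of large numbers, almost surely, for every $n$,
\[
L_n\ge\limsup_{i\to\infty}\frac1{T_i}\sum_{s_i<t\le T_i}\ind{X_t\notin N,\ \hat y_{n,t}=-1}\ge1-\mu(N)-\Phi_n(Y_{1:n}).
\]
Taking $n=n_j$ proves the first claim.

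For the second claim, it suffices to show that a rule weakly consistent throughout $\Noise(\gamma,\Delta)$ is consistent on coins. Given $\theta\in(0,1)$, let $\fs\equiv-1$ and $\eta_t\equiv-v_t$, with $v_t$ defined as follows. It equals $\max\{\gamma_1,\theta\}<1$ until $\gamma_t\le\theta$, then descends to $\theta$ in steps of size at most $\Delta_t$, and stays there. This process lies in $\Noise(\gamma,\Delta)$. Its law differs from that of $Z^\theta$ only in finitely many independent labels, none of which is deterministic. So the likelihood ratio between the two is bounded. Under both, $L_n=\theta\,\Phi_n(Y_{1:n})$. Weak consistency for this process therefore implies weak consistency for the coin.
\end{proof}

\appendix
\section{Random Repetitions Can Help Under Independent Noise}\label{app:sep}
We show that Theorem~\ref{thm:main}(b) would be false if the noise were required to be independent. Let $U_1,U_2,\ldots$ be i.i.d.\ from the uniform law $\mu$ on $[0,1)$, and let $k(t)\doteq\lfloor t^{1/4}\rfloor$. Set $I_t=k$ if $t=k^4$. At other times, draw $I_t$ independently and uniformly from $\{1,\ldots,k(t)\}$. Let $X_t\doteq U_{I_t}$. Each $U_i$ is visited with limiting frequency $0$, so $\kappa=1$ almost surely.

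\begin{proposition}
For this process and binary classification, some inductive rule is consistent for all independent noise.
\end{proposition}
\begin{proof}
\emph{The rule.} Let $S_m(i)\doteq\sum_{t\le m}\ind{I_t=i}\,Y_t$. At the first $m$ with $|S_m(i)|>m^{2/3}$, permanently \emph{mark} $U_i$ with the sign of $S_m(i)$. At time $n$, consider the levels $r$ with $8^r\le k(n)$. Level $r$ \emph{votes} $\sigma$ at $x$ if, among the points of $U_{1:8^r}$ in the dyadic interval of length $2^{-r}$ containing $x$, more than half are marked $\sigma$. Let $\hat f_n(x)$ be the vote of the highest level that votes, or $+1$ if none does.

\emph{Reduction to one set.} Let $B\doteq\{x:\limsup_m\frac1m\sum_{t\le m}|\eta_t(x)|>0\}$. Fix a dyadic step function $g$, and let $h_t\doteq|\eta_t|\,\ind{g\ne\fs}$. By the strong law conditionally on $U$, we may replace $h_t(X_t)$ in $\av{h_t(X_t)}$ by the mean of $h_t$ over $U_{1:k(t)}$. The average of $h_t$ over the block $k^4\le t<(k+1)^4$ is a deterministic function with values in $[0,1]$. By Hoeffding's inequality and the Borel--Cantelli lemma, its mean over $U_{1:k}$ differs from its integral by $o(1)$. The block has length $o(k^4)$, so incomplete blocks are negligible. Thus, almost surely,
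\[
\av{h_t(X_t)}=\Big\langle\int h_t\,d\mu\Big\rangle\le\mu(B\cap\{g\ne\fs\}),
\]
by the reverse Fatou lemma. There are countably many such $g$, and $\hat f_n$ is one of them. It therefore suffices to show that almost surely $\hat f_n\to\fs$ almost everywhere on $B$.

\emph{The marks.} Given $U$, the terms of $S_m(i)$ are independent. So almost surely, for all large $m$ and all $i\le k(m)$, we have $|S_m(i)-\EE[S_m(i)\mid U]|\le m^{2/3}$. Moreover,
\[
\fs(U_i)\,\EE[S_m(i)\mid U]\ge\max\Big\{0,\ \frac1{k(m)}\Big(\sum_{t\le m}|\eta_t(U_i)|-i^4-k(m)\Big)\Big\}.
\]
It follows that only finitely many marks are wrong. If $U_i\in B$, the right side exceeds $2m^{2/3}$ infinitely often, so $U_i$ is eventually marked.

\emph{The votes.} Let $A$ be any of $[0,1)$, $B\cap\{\fs=1\}$ and $B\cap\{\fs=-1\}$. By Hoeffding's inequality and the Borel--Cantelli lemma, the fraction of $U_{1:8^r}$ in $A\cap C$ is $\mu(A\cap C)+o(2^{-r})$, uniformly over the dyadic intervals $C$ of length $2^{-r}$. Combine this with Lebesgue's density theorem. For almost every $x\in B$ there is an $r_0$ such that, at every level $r\ge r_0$, more than half of the points in the interval of $x$ are eventually marked $\fs(x)$. No such level ever votes $-\fs(x)$, and level $r_0$ votes $\fs(x)$ from some time on. Hence $\hat f_n(x)=\fs(x)$ for all large $n$.
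\end{proof}

\end{document}
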